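# Partially Repairing the World Model Transfer Gap: The Exact Limits of Error Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Debugging a world model means finding the steps at which it is wrong and fixing some of them. Errors at different steps can cancel, however, so a partial fix can make the model worse. In this paper, we determine exactly how much worse. If model rollouts are within total variation $\varepsilon\le 1/2$ of real ones, then after any set of steps is repaired the expected transfer gap is at most $\frac{\varepsilon}{2}(3+\ln\frac1{2\varepsilon})$. The bound holds at every horizon and is optimal for every $\varepsilon$. The standard horizon-free bound is $2\sqrt\varepsilon$. We also find the exact worst case, $\varepsilon\ln(e/\varepsilon)$, for the Shapley blame of two groups of steps, and the optimal order for individual steps. Finally, the minimax error of predicting a repair's effect from many real episodes, over arbitrary finite state spaces, is $\frac\varepsilon4\ln\frac1\varepsilon+O(\varepsilon)$. A stopped sum of temporal-difference errors attains it.

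## 1 Introduction

A world model lets an agent predict the return of a policy before deploying it. When the prediction fails, one would like to know which steps to fix. Li, Lee, Dennis and Bareinboim [1] give each time step a *dynamics selector* that chooses between the model and the real world, and divide the transfer gap among the selectors by Shapley values. Their recursive algorithm assumes that the responsible steps share a sign, so that errors do not cancel.

Errors can cancel even in a very accurate model.

**Example 1 (One hallucinated trajectory).** The model tosses a fair coin until the first tail, at most $T$ times, with $T$ even. The real world has the same law, conditioned on a tail occurring. The reward is $1$ if the tail comes at an odd step. The model's only flaw is a single trajectory of probability $\varepsilon=2^{-T}$, and its transfer gap is $2\varepsilon/3$. Now make the model exactly right at every even step. The gap becomes at least $T\varepsilon/8$ (App. C.3).

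**How large a gap can a partial repair uncover in an $\varepsilon$-accurate world model?**

Existing tools leave a wide range. A step-by-step argument in the style of the simulation lemma [3] gives $2T\varepsilon$, which degrades with the horizon. The Hellinger inequalities of Bar-Yossef et al. [4] remove the horizon but give $2\sqrt\varepsilon$.

We answer the question by viewing both worlds from the repaired one. Under its law, the two likelihood ratios are martingales that never move at the same step, so Burkholder's method [5, 6] applies. Our contributions are:

- We compute the *exact* worst-case gap of a partial repair for every $\varepsilon$ (Thm. 3.1). Details irrelevant to the outcome do not enter the bound (Cor. 3.2).
- We bound Shapley blame with no assumption on signs or sparsity, exactly for two groups (Thm. 3.3) and up to constants for individual steps (Thm. 3.4). The first result is a sharp cut-and-paste lemma for total variation.
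- We give an asymptotically *minimax* estimator of a repair's effect. Its worst-case bias is asymptotically half that of the counterfactual simulation of [1] (Thm. 3.5).

## 2 Background

**World models and trajectories.** Fix a policy and an initial state. A trajectory is $\omega=(\omega_1,\dots,\omega_T)$, where $\omega_t$ records the action, reward and next state of step $t$. All spaces are finite. The real world has kernels $P_t(\cdot\mid\omega_{<t})$, the model has kernels $Q_t(\cdot\mid\omega_{<t})$, and $P,Q$ are the trajectory laws. A random initial state is an extra step on which the kernels agree.

An outcome is a function $Y(\omega)\in[0,1]$. Its expected transfer gap is $\Delta=\mathbb E_PY-\mathbb E_QY$. The largest gap over all outcomes is the total variation distance $\mathrm{TV}(P,Q)$.

The upper bounds in Thms. 3.1, 3.3, 3.4 and 3.5(a) need no Markov property. All our examples are time-inhomogeneous Markov chains, that is, MDPs with one action and a clock in the state.

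**Shapley values.** For a game $f:\{0,1\}^T\to\mathbb R$, we use Owen's formula [9]:
$$\phi_t=\int_0^1\mathbb E_{z\sim\mathrm{Ber}(\lambda)^T}\big[f(z^{t\to1})-f(z^{t\to0})\big]\,d\lambda ,\tag{1}$$
where $z^{t\to j}$ is $z$ with coordinate $t$ set to $j$.

## 3 Error Cancellation in the World Model Transfer Gap

This section defines partial repairs and states the results. Proofs are in App. C.

### 3.1 The Price of a Partial Repair

**Definition (Partial Repair).** For selectors $z_t\in\{0,1\}$, the hybrid $H_z$ uses $Q_t$ when $z_t=1$ and $P_t$ when $z_t=0$. Steps with $z_t=0$ are *repaired*. The remaining gap is
$$f(z)=\mathbb E_PY-\mathbb E_{H_z}Y .$$

Thus $f(\mathbf 0)=0$ and $f(\mathbf 1)=\Delta$. This is the mechanism-replacement game of [10, 11], played by the selectors of [1]. The game that [1] computes is different: it conditions on one real trajectory, and the model takes over whenever the rollout is off that trajectory. Here a repaired step is correct at every state, as it would be after the model is fixed. Sec. 3.3 compares the two.

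**Theorem 3.1 (Price of a Partial Repair).** Let $\varepsilon=\mathrm{TV}(P,Q)$. For all selectors, including history-dependent ones $z_t(\omega_{<t})$,
$$|f(z)|\le \mathrm{TV}(P,H_z)\le\psi(\varepsilon):=\begin{cases}\dfrac\varepsilon2\Big(3+\ln\dfrac1{2\varepsilon}\Big),&\varepsilon\le\frac12,\\[2mm] 2\varepsilon-\varepsilon^2,&\varepsilon\ge\frac12.\end{cases}$$
For every $\varepsilon\in(0,1)$, the supremum of $f(z)$ equals $\psi(\varepsilon)$. This already holds over Markov chains with four states per step, a terminal reward and alternating selectors.

In words, cancellation can hide a logarithmic factor and no more. At $\varepsilon=0.01$, no partial repair leaves a gap above $0.035$, whereas the Hellinger bound allows $0.2$. By symmetry, the theorem also holds for $\mathrm{TV}(Q,H_z)$.

A model can be far from reality in total variation because of harmless visual details. These can be discarded. Let $V_t(\omega_{\le t})$ be the expected outcome when $\omega_{\le t}$ is continued with the kernels of $H_z$.

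**Corollary 3.2 (Irrelevant Details).** For fixed $z\in\{0,1\}^T$, we have $|f(z)|\le\psi(\varepsilon')$. Here $\varepsilon'\le\varepsilon$ is the total variation distance between the laws of the scalar sequence $(V_1,\dots,V_T)$ under $P$ and under $Q$.

### 3.2 Attribution Without Sign Consistency

Shapley values that share a sign have absolute values summing to $|\Delta|\le\varepsilon$. Any excess measures cancellation. First split the steps into the groups $\{t:z_t=1\}$ and $\{t:z_t=0\}$, and let $\Phi_1,\Phi_0$ be their Shapley values in the two-player game.

**Theorem 3.3 (Two Groups).** With $\varepsilon=\mathrm{TV}(P,Q)$,
$$\mathrm{TV}(H_z,H_{\mathbf 1-z})\le\varepsilon\ln\frac e\varepsilon,\qquad |\Phi_1|+|\Phi_0|\le\varepsilon\ln\frac e\varepsilon .$$
Both bounds are optimal for every $\varepsilon\in(0,1)$.

The four laws $P,Q,H_z,H_{\mathbf 1-z}$ can also be read as the transcripts of a two-party protocol on a $2\times2$ rectangle of inputs. In that setting the Hellinger cut-and-paste lemma [4] gives $\sqrt{2\varepsilon-\varepsilon^2}$, and Thm. 3.3 replaces it by the exact function.

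**Theorem 3.4 (Individual Steps).** There are absolute constants $C,c>0$ such that the following holds for all $k\ge1$ and $\varepsilon\in(0,1]$. If $\mathrm{TV}(P,Q)\le\varepsilon$, then every set $A$ of at most $k$ steps satisfies
$$\sum_{t\in A}|\phi_t|\le C\varepsilon\Big(\sqrt k+\min\Big\{k,\ln\frac e\varepsilon\Big\}\Big).$$
Some such instance satisfies the reverse inequality with $c$ in place of $C$.

So each step receives blame $O(\varepsilon)$, and only $O(\ln(e/\varepsilon))$ steps can each receive a fixed fraction of $\varepsilon$. Example 1 has that many.

### 3.3 Evaluating a Repair from Real Episodes

Before paying for a repair, one would like to predict its value $\mathbb E_{H_z}Y$. We allow $n$ independent real episodes and unlimited access to the model. As in [1], the real world cannot be placed in a chosen state.

One candidate is to average the outcome of the counterfactual simulation CtfSim [1] over real episodes. It copies the observed transition when $z_t=0$ and the simulated state equals the observed one, and samples from the model otherwise.

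Our estimator uses the model's value function. Let $W_t(\omega_{\le t})$ be the expected outcome when $\omega_{\le t}$ is continued by the model. Define the temporal-difference (TD) errors and their sum over repaired steps by
$$\delta_t=W_t-W_{t-1},\qquad G_t=\sum_{i\le t}(1-z_i)\delta_i .$$

> **Algorithm 1: Stopped-TD**
>
> 1. Set $\Lambda=\frac14\ln(1/\varepsilon)$.
> 2. In each real episode, let $\kappa$ be the first $t$ with $\max_{0\le i\le t}G_i-\min_{0\le i\le t}G_i\ge\Lambda$, or $T$ if there is none.
> 3. Return $W_0$ plus the average of $G_\kappa$ over the episodes.

**Theorem 3.5 (Minimax Evaluation).** Let $0<\varepsilon\le1/4$, and consider real worlds with $\mathrm{TV}(P,Q)\le\varepsilon$.

(a) **Upper bound.** Algorithm 1 estimates $\mathbb E_{H_z}Y$ with expected absolute error at most
$$\frac\varepsilon4\ln\frac1\varepsilon+O(\varepsilon)+\frac{\Lambda+1}{\sqrt n}.$$

(b) **Lower bound.** For every $n$ there are $Q,Y,z$ such that every estimator has expected absolute error at least $\frac\varepsilon4\ln\frac1\varepsilon-3\varepsilon$ for some $P$.

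(c) **Counterfactual simulation.** Over Markov instances, the worst-case bias of averaged CtfSim is within $\varepsilon$ of $\psi(\varepsilon)$. It therefore equals $\frac\varepsilon2\ln\frac1\varepsilon+O(\varepsilon)$.

All implied constants are absolute. The state space in (b) grows with $n$, so no sample size independent of the state space removes the logarithm.

## 4 Conclusions

Fixing part of a world model can expose errors that the rest of the model was offsetting. We determined the exact extent of this effect and the blame it can generate. We also showed that real episodes can reduce the worst-case uncertainty about a repair by an asymptotic factor of two, and by no more without restrictions on the state space.

# Appendices

## A Limitations and Future Work

Our results concern expected gaps under a fixed policy. They do not bound the attributions of a single trajectory, which also reflect chance. Algorithm 1 assumes a known bound $\varepsilon$ and exact model values. The $O(\varepsilon)$ term in Thm. 3.5(a) is not optimized, so the advantage over CtfSim is asymptotic. We report no experiments. Re-optimizing the policy after a repair is a natural next question.

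## B Extended Related Work

**Attribution.** Counterfactual Shapley values were applied to actions in [2] and to dynamics in [1]. The works [10, 11] attribute a distribution shift by replacing causal mechanisms. Listing the variables of a causal Bayesian network in topological order shows that Thms. 3.1, 3.3 and 3.4 apply to their games when the target is a bounded expectation.

**Model error.** The simulation lemma [3] and policy-aware model learning [15] control the gap of the whole model. The identity $\mathbb E_{H_z}Y=W_0+\mathbb E_{H_z}G_T$ behind Algorithm 1 is the usual telescoping argument from this literature. Self-correcting models [14] are trained to offset their own errors, which makes cancellation deliberate.

**Hybrids.** The closest earlier bounds we know are the cut-and-paste and Pythagorean lemmas of [4]. For squared Hellinger distance $\mathsf h^2$, they give $\mathsf h^2(H_z,H_{\mathbf 1-z})=\mathsf h^2(P,Q)$ and $\mathsf h^2(P,H_z)\le2\mathsf h^2(P,Q)$. Converting these to total variation loses a square root.

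**Martingale inequalities.** Zigzag martingales, the function $\zeta_s$ below and Lemma C.1(a) come from Burkholder [5, 6]; see also [12]. Integrating such functions over scales is a known technique [7], and sharp $L\log L$ inequalities for martingales appear in [7, 8]. Our extremal chain is a staircase of the kind used in [5, 13]. We add the reduction from hybrids to these martingales, the exact total variation bounds, and the attribution and estimation results.

## C Theory Details

In the upper bounds we may assume that all kernels are strictly positive, because the inequalities are continuous in the kernels.

### C.1 Zigzag Martingales

A martingale $(a_t,b_t)_{t\le T}$ starting at $(0,0)$ is *zigzag* if, given the past, one of its coordinates is certain not to move at the next step. By Jensen's inequality, a function that is convex in each variable separately maps it to a submartingale. Applying this to $\pm ab$ gives $\mathbb E\,a_Tb_T=0$.

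Write $m_t=\max(|a_t|,|b_t|)$, and omit the subscript at time $T$.

**Lemma C.1.** Let $d=\mathbb E|a-b|$ and $\Gamma=(1+ab-|a+b|)\mathbf 1\{m\le1\}$.

(a) $\Pr(\max_t m_t\ge s)\le d/s$ for all $s>0$.

(b) If $d\le1$, then $\mathbb E\,\Gamma\ge1-d\ln(e/d)$.

*Proof.* For $m>0$, checking which coordinate has absolute value $m$ gives
$$|a-b|=m-ab/m,\qquad |a+b|=m+ab/m.\tag{2}$$
Define
$$\zeta_s(a,b)=\begin{cases}s-ab/s,&m<s,\\ |a-b|,&m\ge s.\end{cases}$$
Fix $b$. If $|b|\ge s$, this is the convex function $|a-b|$. If $|b|<s$, it is that function with its graph over $[-s,s]$ replaced by the chord. By symmetry, $\zeta_s$ is separately convex and $\zeta_s\ge|a-b|$. In particular, $\mathbb E\zeta_s\ge\zeta_s(0,0)=s$.

(a) Stop the martingale when $m_t\ge s$, which does not increase $\mathbb E|a-b|$. On $\{m<s\}$, (2) gives $-ab\le s|a-b|$, so $\zeta_s\le s+|a-b|$. Hence $s\le s\Pr(\max_tm_t<s)+d$.

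(b) Let $B_s=\zeta_s-|a-b|\ge0$. It vanishes for $s\le m$, and $\mathbb EB_s\ge s-d$. For $0<m\le1$, (2) gives
$$\int_0^1B_s\frac{ds}s\le\int_m^1\Big(1-\frac{ab}{s^2}\Big)ds=1+ab-m-\frac{ab}m=\Gamma .$$
The left side also equals $\Gamma$ when $m=0$ or $m>1$. Therefore
$$\mathbb E\,\Gamma\ge\int_d^1\frac{s-d}{s}\,ds=1-d\ln(e/d).\qquad∎$$

Now fix the selectors, write $H=H_z$, and let $\varepsilon=\mathrm{TV}(P,Q)$. Set
$$p_t=\frac{P(\omega_{\le t})}{H(\omega_{\le t})},\qquad q_t=\frac{Q(\omega_{\le t})}{H(\omega_{\le t})},\qquad (a_t,b_t)=(p_t-1,\ q_t-1).\tag{3}$$
Both ratios are $H$-martingales. The first is unchanged when $z_t=0$, and the second when $z_t=1$. So $(a_t,b_t)$ is zigzag under $H$, with
$$\mathbb E_H|a-b|=2\varepsilon,\qquad \mathbb E_H|a|=2\,\mathrm{TV}(P,H).$$

**Lemma C.2.** For the pair (3), let $\sigma$ be the first $t$ with $m_t\ge1/2$, or $\infty$ if there is none. Then $H(\sigma\le T)\le4\varepsilon$, and both $P(\sigma\le T)$ and $Q(\sigma\le T)$ are at most $7\varepsilon$.

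*Proof.* The first bound is Lemma C.1(a). Only one ratio moves at time $\sigma$, so $p_\sigma\le\frac32+(p_\sigma-q_\sigma)_+$. Thus $P(\sigma\le T)=\mathbb E_H[p_\sigma;\sigma\le T]\le6\varepsilon+\varepsilon$. The argument for $Q$ is the same. ∎

We also use one published inequality.

**Fact C.3 (Burkholder [6, Thm. 8.1]).** Let $F,F'$ be real martingales for the same filtration, with $|F_t|\le1$, $F'_0=0$ and $|F'_t-F'_{t-1}|\le|F_t-F_{t-1}|$. Then $\Pr(\max_t|F'_t|\ge r)\le e^{2-r}/4$ for $r>2$. In particular, this probability is at most $e^{2-r}$ for every $r$.

### C.2 The Exact Bounds

**Proof of Thm. 3.1, upper bound.** Use the pair (3). We claim that for all $a,b\ge-1$,
$$2|a|+\Gamma\le1+ab+2|a-b|+(a-b).\tag{4}$$
If $m\le1$, this follows from $2|a|\le|a+b|+|a-b|$. If $m>1$, then $\Gamma=0$ and there are two cases.

- Suppose $a\ge b$, so $a>1$. The right side minus the left is $1+a+ab-3b$. This is affine in $b\in[-1,a]$, with endpoint values $4$ and $(a-1)^2$.
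- Suppose $b>a$, so $b>1$. The difference is $(1+a)b+1-a-2|a|$, which is nondecreasing in $b$. If $|a|\le1$, its value at $b=1$ is $2-2|a|\ge0$. If $a>1$, its value at $b=a$ is $(a-1)^2$.

This proves (4). For $\varepsilon\le1/2$, take expectations and apply Lemma C.1(b) with $d=2\varepsilon$:
$$4\,\mathrm{TV}(P,H)\le1+4\varepsilon-\Big(1-2\varepsilon\ln\frac e{2\varepsilon}\Big)=4\psi(\varepsilon).$$

For $\varepsilon\ge1/2$, let $w=\min(p,q)$ and $\rho=\mathbb E_Hw=1-\varepsilon\le1/2$. Then
$$2\rho w-\rho^2pq\le2\rho w-\rho^2w^2\le\min(1,p).$$
Since $\mathbb E_H\,pq=1$, taking expectations gives $\rho^2\le1-\mathrm{TV}(P,H)$. ∎

**Proof of Thm. 3.3, upper bound.** Along $\omega_{\le t}$, let $A^P_t$ and $A^Q_t$ be the products of the real and the model transition probabilities over steps with $z_i=1$. Define $B^P_t,B^Q_t$ in the same way over steps with $z_i=0$. The mixture $\mu=\frac14(P+Q+H_z+H_{\mathbf 1-z})$ gives $\omega_{\le t}$ mass $\frac14(A_t^P+A_t^Q)(B_t^P+B_t^Q)$. Put
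$$a_t=\frac{A_t^Q-A_t^P}{A_t^Q+A_t^P},\qquad b_t=\frac{B_t^P-B_t^Q}{B_t^P+B_t^Q}.$$
On prefixes of every length,
$$\begin{aligned}P&=(1-a)(1+b)\mu,&Q&=(1+a)(1-b)\mu,\\ H_z&=(1+a)(1+b)\mu,&H_{\mathbf 1-z}&=(1-a)(1-b)\mu.\end{aligned}\tag{5}$$
Hence $a_t$ and $b_t$ are densities of fixed signed measures with respect to $\mu$, so they are $\mu$-martingales. The pair is zigzag and stays in $[-1,1]^2$.

By (5), $\varepsilon=\mathbb E_\mu|a-b|$ and $\mathrm{TV}(H_z,H_{\mathbf 1-z})=\mathbb E_\mu|a+b|=1-\mathbb E_\mu\Gamma$. Lemma C.1(b) gives the first bound.

For the second, $\Phi_1+\Phi_0=\Delta$ and $\Phi_1-\Phi_0=f(z)-f(\mathbf 1-z)$. Therefore
$$|\Phi_1|+|\Phi_0|=\max\{|\Delta|,\ |f(z)-f(\mathbf 1-z)|\}\le\varepsilon\ln(e/\varepsilon).\qquad∎$$

**The extremal chain.** Fix $d\in(0,1)$ and an integer $L\ge1$, and let $r_j=d^{1-j/L}$. We build a zigzag martingale in which $a$ moves at odd steps ($z_t=1$) and $b$ at even steps ($z_t=0$). The martingale property determines the probabilities of each two-point move.

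First move $a$ to $\pm d$, and then move $b$ to $\pm d$. From then on, the process freezes whenever $a=b$. For $j=0,\dots,L-1$, starting from $(r_j,-r_j)$:

1. Move $a$ to $-r_j$ (frozen) or to $r_{j+1}$.
2. If not frozen, move $b$ to $r_{j+1}$ (frozen) or to $-r_{j+1}$.

From $(-r_j,r_j)$, use the opposite signs. Round $j$ is survived with probability
$$\frac{2r_j}{r_j+r_{j+1}}\cdot\frac{r_j+r_{j+1}}{2r_{j+1}}=\frac{r_j}{r_{j+1}}.$$
So the points $\pm(r_j,-r_j)$ are reached with total probability $d/(2r_j)$. The martingale $a_t-b_t$ never crosses zero after step 2, so $\mathbb E|a-b|=d$. Freezing in round $j$ leaves $|a+b|\ge2r_j$. Thus
$$\mathbb E|a+b|\ge d+\sum_{j<L}2r_j\Big(\frac d{2r_j}-\frac d{2r_{j+1}}\Big)=d+dL(1-d^{1/L})\xrightarrow{L\to\infty}d\ln\frac ed .\tag{6}$$
Each transition depends only on the time, the sign of $a$, and whether the process is frozen. Four states therefore suffice.

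**Optimality in Thm. 3.3.** Take $d=\varepsilon$, and call the chain's kernels $\mu_t$. At odd steps set
$$P_t=\mu_t\frac{1-a_t}{1-a_{t-1}},\qquad Q_t=\mu_t\frac{1+a_t}{1+a_{t-1}},$$
and at even steps use the same formulas with $-b$ in place of $a$. Then (5) holds, so $\mathrm{TV}(P,Q)=\varepsilon$. For $Y=\mathbf 1\{a+b>0\}$ we have $|f(z)-f(\mathbf 1-z)|=\mathbb E|a+b|$. Now apply (6). ∎

**Optimality in Thm. 3.1.** For $\varepsilon<1/2$, take $d=2\varepsilon$. The chain ends frozen or at $\pm(1,-1)$, so $\mathbb E|a|=\frac12\mathbb E|a+b|+\frac d2$.

Append one odd step. From $(1,-1)$, which has probability $d/4$, move $a$ to $-1$ or to a large value $R$. This preserves $\mathbb E|a-b|$. As $R\to\infty$, it raises the conditional mean of $|a|$ from $1$ to $3$. Hence $\mathbb E|a|$ approaches $\frac d2\ln\frac ed+d=2\psi(\varepsilon)$.

Call this chain $H$. Define $P_t=H_t\frac{1+a_t}{1+a_{t-1}}$ and $Q_t=H_t\frac{1+b_t}{1+b_{t-1}}$, with $0/0=1$. Then $H=H_z$ and $\mathrm{TV}(P,Q)=\varepsilon$. For $Y=\mathbf 1\{a>0\}$, we get $f(z)=\frac12\mathbb E|a|\to\psi(\varepsilon)$.

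For $\varepsilon\ge1/2$, use three steps, with absorbing success and failure states.

1. The real world continues. The model fails with probability $\varepsilon$ and otherwise continues.
2. The model succeeds. The real world takes a detour with probability $\varepsilon$ and otherwise succeeds.
3. From the detour, the real world succeeds and the model fails.

Here $\mathrm{TV}(P,Q)=\varepsilon$. The real world always succeeds, while $H_{(1,0,1)}$ succeeds with probability $(1-\varepsilon)^2$. ∎

**Proof of Cor. 3.2.** Let $P',Q'$ be the laws of $(V_1,\dots,V_T)$. Take their conditional distributions as kernels. At histories of probability zero, let the kernel repeat the previous value.

When $z_t=0$, we have $\mathbb E_P[V_t\mid\omega_{<t}]=V_{t-1}$, so $P'_t$ has mean equal to the previous value. When $z_t=1$, the same holds for $Q'_t$. The sequence is therefore a martingale under the hybrid $H'_z$ of $P'$ and $Q'$. Its last term has mean $V_0=\mathbb E_{H_z}Y$ under $H'_z$ and mean $\mathbb E_PY$ under $P'$. Apply Thm. 3.1 to $P',Q'$. ∎

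### C.3 The Coin Example

Let $T$ be even. Under $Q$, the episode stops at each step with probability $h$. Put $w_t=(1-h)^t$ and $\beta=w_T$. Let $P^-$ be $Q$ conditioned on stopping, so $\mathrm{TV}(P^-,Q)=\beta$. For the event $O$ of stopping at an odd step,
$$Q(O)=\frac{1-\beta}{2-h},\qquad P^-(O)=\frac1{2-h}.$$

Under $P^-$, the episode survives $t$ steps with probability $(w_t-\beta)/(1-\beta)$. Its conditional stopping probability $h_t=h/(1-w_{T-t+1})$ increases with $t$.

Let $H$ use $P^-$ at even steps and $Q$ at odd steps. Since $1-h_{2i}\le\sqrt{(1-h_{2i-1})(1-h_{2i})}$, the hybrid survives $2j$ steps with probability at most
$$\sqrt{w_{2j}\,\frac{w_{2j}-\beta}{1-\beta}}\le\frac{w_{2j}-\beta/2}{1-\beta}.$$
Multiplying by $h$ and summing over $0\le j<T/2$ gives
$$H(O)\le\frac1{2-h}-\frac{\beta hT}4.\tag{7}$$
Example 1 is the case $h=1/2$.

### C.4 Proof of Thm. 3.4

**Upper bound.** Let $\xi_t=\operatorname{sign}(\phi_t)$ on $A$, and $\xi_t=0$ elsewhere. Fix $\lambda\in(0,1)$. Before each step, insert a step that draws $z_t\sim\mathrm{Ber}(\lambda)$ independently of the past, under both $P$ and $Q$. This preserves $\mathrm{TV}(P,Q)$.

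Let $H$ be the hybrid that follows these selectors, with $\sigma$ as in Lemma C.2. Let $\mathcal F_t$ be generated by $(z_{\le t},\omega_{\le t})$. The value $V_t=\mathbb E_H[Y\mid\mathcal F_t]$ depends only on $\omega_{\le t}$. Put
$$D_t=\sum_{\omega_t}(P_t-Q_t)(\omega_t\mid\omega_{<t})\,V_t(\omega_{\le t}).$$
By (1), $\sum_{t\in A}|\phi_t|=\int_0^1\mathbb E_H\sum_t\xi_tD_t\,d\lambda$. We split the sum at $\sigma$.

*Steps after $\sigma$.* Write $\bar V_t=\mathbb E_H[V_t\mid\mathcal F_{t-1},z_t]$. Then $\bar V_t-V_{t-1}=(\lambda-z_t)D_t$, so
$$\lambda(1-\lambda)D_t^2\le\mathbb E_H[(V_t-V_{t-1})^2\mid\mathcal F_{t-1}].$$
Given $\mathcal F_\sigma$, the later squared increments of $V$ have expected sum at most $1/4$. By Cauchy–Schwarz and Lemma C.2,
$$\mathbb E_H\sum_{t>\sigma}\xi_tD_t\le\frac{2\varepsilon\sqrt k}{\sqrt{\lambda(1-\lambda)}}.$$
This integrates to $2\pi\varepsilon\sqrt k$.

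*Steps up to $\sigma$, first bound.* On $\{t\le\sigma\}$ we have $p_{t-1}>1/2$. The triangle inequality gives
$$\mathbb E_P\mathrm{TV}(P_t,Q_t)\le\mathrm{TV}(P_{\le t},Q_{\le t})+\mathrm{TV}(P_{<t},Q_{<t})\le2\varepsilon.$$
Hence $\mathbb E_H[|D_t|;t\le\sigma]\le4\varepsilon$, and these steps contribute at most $4k\varepsilon$.

*Steps up to $\sigma$, second bound.* Let $c_t=1/p_{t-1}$ if $z_t=1$, and $c_t=1/q_{t-1}$ otherwise. Define the $H$-martingale
$$J_t=\sum_{i\le t\wedge\sigma}\xi_ic_i(V_i-\bar V_i).$$
The increment of $p-q$, multiplied by $c_t$, is $P_t/Q_t-1$ when $z_t=1$ and $1-Q_t/P_t$ when $z_t=0$. In both cases its covariance with $V_t$, given $(\mathcal F_{t-1},z_t)$, is $D_t$. Orthogonality of martingale increments gives
$$\mathbb E_H\sum_{t\le\sigma}\xi_tD_t=\mathbb E_H[(p_T-q_T)J_T]=\mathbb E_PJ_T-\mathbb E_QJ_T .$$

We have $c_t\le2$ for $t\le\sigma$. Apply Fact C.3 to the conditional expectations of $2Y-1$, in the filtration that includes the inserted steps. It gives $H(\max_t|J_t|\ge r)\le e^{2-r}$.

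If $|J_T|\ge r+2$, then $|J_t|$ first reaches $r$ strictly before $\sigma$, when $p_t,q_t<3/2$. So $(P+Q)(|J_T|\ge r+2)\le3e^{2-r}$. The measure $|P-Q|$ has mass at most $2\varepsilon$, and therefore
$$|\mathbb E_PJ_T-\mathbb E_QJ_T|\le\int_0^\infty\min\{2\varepsilon,3e^{4-r}\}\,dr=O\big(\varepsilon\ln(e/\varepsilon)\big).$$
The three estimates prove the upper bound.

**Lower bound.** It suffices to attain each of the two terms separately.

*The logarithmic term.* Use Example 1 with the smallest even $T\ge2$ such that $\beta=2^{-T}\le\varepsilon$. Then $\beta\ge\varepsilon/4$. Fix $t<T$. Under every hybrid:

- Step $t$ is reached with probability at least $2^{-(t-1)}-\beta\ge2^{-t}$.
- Repairing it raises its stopping probability by $h_t-\frac12\ge2^{-(T-t+2)}$.
- The outcome of stopping minus the value of continuing has sign $(-1)^{t+1}$ and magnitude at least $1/2$, because the next step stops with probability at least $1/2$.

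Thus $|\phi_t|\ge\beta/8$ for each of $T-1=\Omega(\ln(e/\varepsilon))$ steps.

*The square-root term.* In both worlds, an initial step enters a special branch with probability $\varepsilon$ and otherwise ends the episode with outcome $0$. On the branch, the real world emits $2k$ zeros and the model emits $2k$ ones. So $\mathrm{TV}(P,Q)=\varepsilon$. Let $Y=1$ if the first $k$ symbols contain more ones than the last $k$.

Let $X,X'$ be independent $\mathrm{Bin}(k-1,\lambda)$ variables. By (1), each of the first $k$ steps of the branch has
$$|\phi_t|\ge\varepsilon\int_0^1(1-\lambda)\Pr(X=X')\,d\lambda.$$
By Chebyshev's inequality, $X$ lies in a set of at most $2\sqrt k+1$ values with probability at least $3/4$. Cauchy–Schwarz then gives $\Pr(X=X')=\Omega(1/\sqrt k)$. These steps therefore receive total blame $\Omega(\varepsilon\sqrt k)$. ∎

### C.5 Proof of Thm. 3.5

**Lemma C.4.** Let $\kappa\le T$ be a stopping time, and let $R$ be the largest range of $(G_t)_{t\le\kappa}$ over all trajectories. Then
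$$|W_0+\mathbb E_PG_\kappa-\mathbb E_HY|\le\varepsilon R+2Q(\kappa<T)+23\varepsilon .$$

*Proof.* For fixed $\kappa$, continuity again lets us assume positive kernels. Let $\nu=\sigma\wedge\kappa$. Under $Q$, the process $W$ is a martingale in $[0,1]$. So its squared increments after any stopping time have conditional expected sum at most $1/4$.

*Step 1: stopping under $H$.* The process $W-G$ is an $H$-martingale. Hence
$$|\mathbb E_HY-W_0-\mathbb E_HG_\nu|=|\mathbb E_H(W_T-W_\nu)|\le H(\nu<T)\le4\varepsilon+2Q(\kappa<T).$$
The last inequality uses $H\le2Q$ on $\{\sigma=\infty\}$.

*Step 2: stopping under $P$.* The variable $|G_\kappa-G_\nu|$ lies in $[0,R]$ and vanishes unless $\sigma<\kappa$. Its conditional mean under $Q$ at time $\nu$ is at most $1/2$. Thus
$$\mathbb E_P|G_\kappa-G_\nu|\le\varepsilon R+\mathbb E_Q|G_\kappa-G_\nu|\le\varepsilon R+\tfrac72\varepsilon .$$

*Step 3: changing the law.* Let $u_t=1/q_t$. This is a $Q$-martingale that moves only at repaired steps, and $u_t\in(\frac23,2)$ for $t<\sigma$. At repaired steps $p_t=p_{t-1}$, and $\delta_t$ has conditional mean zero under $Q$. So
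$$\mathbb E_PG_\nu-\mathbb E_HG_\nu=\mathbb E_H\sum_{t\le\nu}(1-z_t)a_{t-1}\delta_t=\mathbb E_Q\sum_{t\le\nu}a_{t-1}(u_t-u_{t-1})\delta_t .$$
By Lemma C.2, the term $t=\sigma$ contributes at most $\frac12\mathbb E_Q[u_\sigma+2;\sigma\le T]\le9\varepsilon$ in absolute value.

Let $\alpha_t=\min\{\frac12,\max_{i\le t}m_i\}$. By Cauchy–Schwarz, the terms $t<\sigma$ contribute at most $\sqrt{S_1S_2}$, where
$$S_1=\mathbb E_Q\sum_t\alpha_{t-1}^2\delta_t^2,\qquad S_2=\mathbb E_Q\sum_{t<\sigma}(u_t-u_{t-1})^2 .$$

Lemma C.1(a) gives $\mathbb E_H\alpha_T^2\le\int_0^{1/2}2s\cdot\frac{2\varepsilon}s\,ds=2\varepsilon$. Since $Q\le\frac32H$ on $\{\sigma=\infty\}$, we get $\mathbb E_Q\alpha_T^2\le3\varepsilon+\frac74\varepsilon\le5\varepsilon$. Exchanging sums,
$$S_1=\mathbb E_Q\sum_i(\alpha_i^2-\alpha_{i-1}^2)\sum_{t>i}\delta_t^2\le\tfrac14\mathbb E_Q\alpha_T^2\le\tfrac54\varepsilon .$$

For $S_2$, let $\chi(u)=(u-1)^2$ on $[0,2]$ and $\chi(u)=2u-3$ for $u>2$. This function is convex and differentiable. The remainder
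$$\chi(u_t)-\chi(u_{t-1})-\chi'(u_{t-1})(u_t-u_{t-1})$$
is nonnegative, and equals $(u_t-u_{t-1})^2$ for $t<\sigma$. Summing up to $\sigma\wedge T$,
$$S_2\le\mathbb E_Q\chi(u_{\sigma\wedge T})\le\mathbb E_H[b_T^2/q_T;\sigma=\infty]+2\mathbb E_Q[u_\sigma+1;\sigma\le T]\le4\varepsilon+22\varepsilon .$$
Step 3 therefore contributes at most $15\varepsilon$. Adding the three steps proves the lemma. ∎

**Proof of (a).** In Algorithm 1, $R\le\Lambda+1$. So the sampling error is at most $(\Lambda+1)/\sqrt n$ in expectation. By Lemma C.4, it remains to show that $Q(\kappa<T)=O(\varepsilon)$.

Apply Fact C.3 under $Q$ with $F_t=2W_t-1$ and $F'_t=4G_t-2(W_t-W_0)$. Their increments have equal absolute values, so
$$Q(\max_t|G_t|\ge r)\le e^{4-4r}.$$
The same bound holds conditionally for the displacement of $G$ after any stopping time.

For $j\in\mathbb Z$, let $\tau_j$ be the first time that $G_t\in[j,j+1)$. Then $Q(\tau_j\le T)\le e^{8-4|j|}$. If the range reaches $\Lambda$, then for some $j$ the process moves at least $\Lambda-1$ away from $G_{\tau_j}$ after $\tau_j$. Hence
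$$Q(\kappa<T)\le\sum_je^{8-4|j|}\,e^{8-4\Lambda}=O(\varepsilon).\qquad∎$$

**Proof of (b).** Assume the claimed bound is positive. Take the coin chain of App. C.3 with $\beta<2\varepsilon$. Let $P^+$ be the chain that never stops, so that the model's coin chain has law $(1-\beta)P^-+\beta P^+$.

*The model.* A first step draws a uniform sign and a uniform label in $[N]$. The coin chain then runs. The outcome is $\mathbf 1_O$ for sign $+$ and $1-\mathbf 1_O$ for sign $-$. We repair the first step and the even coin steps.

*The real worlds.* Choose a sign $\theta$ and a set $S\subset[N]$ of size $K\le N/2$. The real world also draws a uniform sign. For sign $-\theta$ it agrees with the model. For sign $\theta$ it behaves as follows:

- With probability $\beta$, it draws a uniform label from $S$ and runs $P^+$.
- Otherwise, it draws a uniform label outside $S$ and runs $P^-$.

The model has more mass only on trajectories of sign $\theta$ that survive with a label outside $S$ or stop with a label in $S$. So $\mathrm{TV}(P,Q)\le\frac12(\beta+K/N)$, which is at most $\varepsilon$ for large $N$.

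*The values are separated.* By (7), the hybrid probability of $O$ given sign $\theta$ is at most $\frac1{2-h}-\frac{\beta hT}4+\beta$. Given the other sign, it is at least $\frac1{2-h}-\beta$. Put $D=\beta hT/8-\beta$. Then $\mathbb E_HY\le\frac12-D$ if $\theta=+$, and $\mathbb E_HY\ge\frac12+D$ if $\theta=-$.

*The data are nearly indistinguishable.* Draw $S$ uniformly. For either $\theta$, the signs and coin paths of the $n$ episodes have exactly their law under the model. Given these, the labels are distinct with probability at least $1-n^2/(2K)$. Given also that they are distinct, they form a uniform tuple of distinct labels, by symmetry. The data laws for $\theta=+$ and $\theta=-$ are therefore within total variation $n^2/K$.

It follows that every estimator has expected error at least $D(1-n^2/K)$ for some $(\theta,S)$. Let $T\to\infty$ with $h=1-\beta^{1/T}$, so that $hT\to\ln(1/\beta)$. For $\beta$ near $2\varepsilon$ and $K$ large, the bound is arbitrarily close to
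$$\frac\varepsilon4\ln\frac1{2\varepsilon}-2\varepsilon>\frac\varepsilon4\ln\frac1\varepsilon-3\varepsilon .\qquad∎$$

**Proof of (c).** Let $g(\omega)\in[0,1]$ be the expected outcome of CtfSim given the observed trajectory $\omega$. The function $g$ does not depend on $P$.

Suppose $\omega\sim Q$. Given the joint past, each simulated transition has the model's law at the simulated state, whether it is copied or resampled. Hence $\mathbb E_Qg=\mathbb E_QY$, and so
$$|\mathbb E_Pg-\mathbb E_QY|=|\mathbb E_Pg-\mathbb E_Qg|\le\varepsilon .$$
The absolute bias $|\mathbb E_Pg-\mathbb E_{H_z}Y|$ is therefore within $\varepsilon$ of $|\mathbb E_QY-\mathbb E_{H_z}Y|$. The function $\psi$ is increasing. By Thm. 3.1 with $P$ and $Q$ exchanged, the supremum of the latter quantity is $\psi(\varepsilon)$. ∎
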